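\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}

\title{On the Necessity of Sup-Norm Smoothness for Kolmogorov--Arnold Network Regression Estimators: A Width Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov--Arnold Networks (KANs) with $k$ uniform knots per spline approximate a KAN target to order $k^{-r}$ when its inner functions have Sobolev smoothness $r$ and its outer functions have a bounded $r$-th derivative. We show that for $r\ge2$, in two or more dimensions, boundedness cannot be relaxed to any $L^p$ condition, however large the fixed width of the fitted network. For one-node targets and $2\le p<\infty$, the worst-case error at width $w$ is $k^{-r(1-\theta)}$ up to logarithms, where
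\[
\frac1{1+pr+\dots+(pr)^w}\ \le\ \theta\ \le\ \frac1{(pr)^w}.
\]
Every added node therefore improves the exponent, and the width needed to recover $k^{-r}$ up to a logarithm is $(1+o(1))\log\log k/\log(pr)$. Least squares at any fixed width is polynomially suboptimal, although the minimax rate does not depend on $p$. The lower bound allows multiplicative nodes and arbitrary bounded inner functions, and uses an argument from the theory of locally decodable codes. The upper bound uses the extra nodes as hash tables.
\end{abstract}

\section{Introduction}

A regression function built from finitely many smooth univariate functions can be estimated at the univariate rate. For the model $g(\sum_j\psi_j(x_j))$, \citet{HM} obtain $n^{-2r/(2r+1)}$ by penalized least squares, assuming square-integrable $r$-th derivatives. KANs \citep{KAN} turn such compositions into an architecture by placing a spline on every edge.

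\citet{LCL} analyze least squares over two-layer KANs with uniform knots and obtain the same rate up to a logarithm. Their hypothesis is stronger: the outer function must satisfy $g^{(r)}\in L^\infty$. The reason, given in their Remark~B.1, is that the input of $g$ need not have a bounded density. This explains why their proof needs the hypothesis, but not whether the theorem does. Their example, a product of uniform variables, costs only a power of $\log k$. Moreover, a fitted network need not copy the representation of the target. It can recode its inputs, and it can use spare nodes to magnify the places where the input of $g$ concentrates. We determine how much such devices can achieve.

\paragraph{Contributions.}
\begin{itemize}
\item If $g^{(r)}$ is bounded only in $L^p$, networks of every fixed width lose a power of $k$, even on a target with one additive node (Theorem~\ref{thm:lower}).
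\item A construction matches the loss in the exponent to within a factor $4/3$ at every width (Theorem~\ref{thm:upper}). This gives a strict hierarchy in the width and a threshold of order $\log\log k$ with an exact leading constant (Corollary~\ref{cor:width}).
\item The loss carries over to least squares and cannot be repaired by retuning the knot number. A width of order $\log\log n$ repairs it (Corollary~\ref{cor:risk}).
\end{itemize}

\paragraph{Relation to prior rate results.}
Upper bounds for spline KANs appear in \citet{KAN}, \citet{KKF} and \citet{LCL}. The lower bound of \citet{LCL} is the univariate minimax bound. \citet{Ni} prove approximation lower bounds on multivariate Sobolev balls by converting a KAN into an ordinary network and counting its parameters. Counting parameters cannot give Theorem~\ref{thm:lower}: at fixed width, our hard targets are described by far fewer bits than one spline has coefficients.

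Several ingredients are borrowed. Revealing a random part of a table in order to decode most of a message is the method of \citet{KT} for locally decodable codes. We combine it with the counting argument behind parking functions \citep{KW}. Hashing modulo a prime is classical \citep{FKS}, and our use of one table per scale resembles the multiresolution encoding of \citet{NGP}.

\section{Setup}

We observe independent pairs $(X_i,Y_i)$, $i\le n$, with $Y_i=f_0(X_i)+\varepsilon_i$. Fix integers $d\ge2$ and $m\ge r\ge2$, an exponent $2\le p<\infty$, and positive constants $M,M_g,L,B,\sigma$. Let $S_{k,m}(\mathcal J)$ be the splines of order $m$ with $k$ uniform interior knots on $\mathcal J$. As in \citet{LCL}, put $(M',M_g',L')=c_0(M,M_g,L)$, where $c_0\ge1$ is the stability constant of Appendix~\ref{app:splines}. Put $\bar M=\max\{dM',(M')^d\}$ and $\I=[-\bar M-1,\bar M+1]$.

We write $\|\cdot\|$ for the norm of $L^2([0,1]^d)$. Unless stated otherwise, the constants $c,C,k_0$ depend only on the quantities just fixed.

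\subsection{Assumptions}

\begin{assumption}[Design and noise]\label{ass:noise}
$X_i$ is uniform on $[0,1]^d$, and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$.
\end{assumption}

\begin{assumption}[Regularity]
The target belongs to the class $\K_{r,p}$ of functions $g(\sum_{j=1}^d\psi_j(x_j))$ with
\begin{enumerate}
\item[(i)] $\|\psi_j\|_\infty\le M$ and $\|\psi_j^{(r)}\|_{L^2}\le B$;
\item[(ii)] $\|g\|_\infty\le M_g$, $\|g'\|_\infty\le L$ and $|\I|^{r-1/p}\|g^{(r)}\|_{L^p(\I)}\le B$.
\end{enumerate}
\end{assumption}

Setting $p=\infty$ gives the one-node additive class of \citet{LCL}. We exclude $r=1$ because the Lipschitz bound then already controls the top derivative in sup norm.

\paragraph{The spline sieve.}
Let $\F_{k,w}$ consist of the sums $\sum_{q=1}^wg_q(T_q(x))$, where each $T_q$ is $\sum_j\psi_{qj}(x_j)$ or $\prod_j\psi_{qj}(x_j)$ and
\[
g_q\in S_{k,m}(\I),\quad \|g_q\|_\infty\le M_g',\quad \|g_q'\|_\infty\le L',\qquad
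\psi_{qj}\in S_{k,m}([0,1]),\quad\|\psi_{qj}\|_\infty\le M'.
\]
This is the sieve of \citet{LCL} with $w$ nodes. Let $\hat f_{k,w}$ be any measurable least-squares estimator over it, and define
\[
\mathcal E(k,w)=\sup_{f\in\K_{r,p}}\ \inf_{F\in\F_{k,w}}\|f-F\|.
\]

\section{Main Results}

Put $\lambda=pr\ge4$ and
\[
\underline s_w=r\Big(1-\frac1{\lambda^w}\Big),\qquad
\bar s_w=r\Big(1-\frac1{1+\lambda+\dots+\lambda^w}\Big).
\]
All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Lower bound at every width]\label{thm:lower}
For $k\ge k_0$ and $1\le w\le\log\log k$,
\[
\mathcal E(k,w)\ \ge\ (\log k)^{-13r}\,k^{-\bar s_w}.
\]
The bound remains true if the inner functions of the network are arbitrary measurable functions bounded by $M'$.
\end{theorem}

\begin{theorem}[Upper bound at every width]\label{thm:upper}
For $k\ge k_0$ and $w\ge1$,
\[
\mathcal E(k,w)\ \le\ Cw\sqrt{\log k}\;k^{-\underline s_w}.
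\]
Additive nodes suffice.
\end{theorem}

\paragraph{Every node improves the exponent.}
We have $\underline s_w<\bar s_w<\underline s_{w+1}<r$. Thus width $w+1$ is polynomially better than width $w$, although both networks have $O(k)$ parameters and the target has one node. For $r=p=2$, the intervals $[\underline s_w,\bar s_w]$ at widths $1,2,3$ are approximately $[1.5,1.6]$, $[1.875,1.905]$ and $[1.969,1.976]$.

\paragraph{Where the ratio $pr$ comes from.}
The following picture motivates both proofs. Suppose the node input falls in an interval of length $1/A$ with constant probability. There $g^{(r)}$ may have size $A^{1/p}$. A node that magnifies its input by $Z$ can cover this interval if $Z\le A$, and it leaves an error $A^{1/p}(kZ)^{-r}$. To reach error $(E/k)^r$, it needs $Z\le A\le(EZ)^{pr}$. So one node serves one range of concentrations, and successive ranges grow by the power $pr$. The lower bound must show that no recoding of the inputs, and no cancellation between nodes, evades this restriction.

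\subsection{The Critical Width and the Risk of Least Squares}

\begin{corollary}[Critical width]\label{cor:width}
The smallest $w$ with $\mathcal E(k,w)\le k^{-r}\log k$ is
\[
\frac{\log\log k}{\log(pr)}+O(\log\log\log k).
\]
\end{corollary}

\begin{corollary}[Least squares]\label{cor:risk}
Let Assumption~\ref{ass:noise} hold.

\textup{(a)} Fix $w\ge1$ and $a>0$. For all large $n$ and every $k\le n^{1-a}$,
\[
\sup_{f_0\in\K_{r,p}}\E\|\hat f_{k,w}-f_0\|^2\ \ge\ (\log n)^{-C}\,n^{-2\bar s_w/(2\bar s_w+1)}.
\]

\textup{(b)} For large $n$, $w\le\log\log n$ and $k=\lceil n^{1/(2\underline s_w+1)}\rceil$,
\[
\sup_{f_0\in\K_{r,p}}\E\|\hat f_{k,w}-f_0\|^2\ \le\ C(\log n)^2\,n^{-2\underline s_w/(2\underline s_w+1)}.
\]
For $w=\lceil\log\log n/\log(pr)\rceil$ this is $O((\log n)^2n^{-2r/(2r+1)})$.
\end{corollary}

A one-node target is also a $Q$-node target. Part (a) therefore shows, for every $Q$ and all $r,d\ge2$, that Theorems~1 and~2 of \citet{LCL} become false when $L^\infty$ is replaced by $L^p$. The estimation problem itself is no harder (Remark~\ref{rem:minimax}). The loss comes from the uniform outer grid (Remark~\ref{rem:knots}).

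\section{Conclusion}

For two-layer KANs with uniform knots, no $L^p$ condition can replace the sup-norm condition on the outer functions at any fixed width. Under an $L^p$ condition each node divides the deficit in the exponent by about $pr$, so the deficit disappears at width about $\log\log k/\log(pr)$.

We have not determined the exact exponent within $[\underline s_w,\bar s_w]$. Theorem~\ref{thm:upper} extends to sums of $Q$ additive nodes by using width $Qw$, but it does not cover multiplicative targets.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{remark}{section}

\section{B-Spline Background}\label{app:splines}

We use the following standard facts \citep{deBoor,Schumaker}. A spline with uniform mesh $h$ on an interval can be written as $D=\sum_\nu c_\nu B_\nu$, where the $B_\nu$ are translates of one B-spline. They are nonnegative and sum to one. On each knot interval exactly $m$ of them are active, and these are linearly independent there. Consequently, for $1\le q\le\infty$,
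\begin{equation}\label{eq:stable}
\|c\|_{\ell^q}\le Ch^{-1/q}\|D\|_{L^q},\qquad
\|D'\|_\infty\asymp h^{-1}\max_\nu|c_{\nu+1}-c_\nu|.
\end{equation}
There is a quasi-interpolant $\Pi$ with $\|\Pi g\|_\infty\le c_0\|g\|_\infty$ and $\|(\Pi g)'\|_\infty\le c_0\|g'\|_\infty$. Its error on a knot interval $I$ is at most $Ch^{r-1/q}\|g^{(r)}\|_{L^q(I^*)}$, where $I^*$ consists of $O(1)$ knot intervals around $I$. Hence
\begin{equation}\label{eq:qi}
\|g-\Pi g\|_{L^q}\le Ch^r\|g^{(r)}\|_{L^q},\qquad
\|g-\Pi g\|_\infty\le Ch^{r-1/q}\|g^{(r)}\|_{L^q}.
\end{equation}

\section{Deferred Remarks}

\begin{remark}[The minimax rate is unchanged]\label{rem:minimax}
Univariate Sobolev balls of smoothness $r$ have sup-norm entropy $O(\epsilon^{-1/r})$. Since $g$ is Lipschitz, so does $\K_{r,p}$; this is the observation of \citet{HM}. The minimax risk is therefore $O(n^{-2r/(2r+1)})$ \citep{YB}, and univariate targets show that it is no smaller.
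\end{remark}

\begin{remark}[The outer knots must be uniform in Theorem~\ref{thm:lower}]\label{rem:knots}
Suppose the law $\mu$ of the node input has no atoms. Take half of the outer knots uniformly and half at quantiles of $\mu$. Every knot interval then has length and mass $O(1/k)$. The local error bound of Appendix~\ref{app:splines} holds for arbitrary knots, with $h$ the largest spacing, and summing it with $q=2$ gives $\|g-\Pi g\|_{L^2(\mu)}=O(k^{-r})$. Mixing quantiles into the grid can thus change the rate.
\end{remark}

\section{Proofs}\label{app:proofs}

Throughout, $k$ is large and $h=|\I|/(k+1)$. The $k+1$ knot intervals of an outer spline are called its \emph{pieces}; we assign each knot to one of them. We use Lemma~C.2 of \citet{LCL} in the form
\begin{equation}\label{eq:entropy}
\log N(1/n,\F_{k,w},\|\cdot\|_\infty)\le Cwk\log n\qquad(w\le n),
\end{equation}
where $N$ denotes the covering number.

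\subsection{Four lemmas}

\paragraph{The hard targets.}
Let $w\le\log\log k$, $\ell=(\log k)^3$ and $\theta=(1+\lambda+\dots+\lambda^w)^{-1}$. For all $i\ge0$ put
\[
E_i=k^{\theta\lambda^i},\qquad H_i=E_0E_1\cdots E_{i-1},
\]
so that $H_0=1$ and $H_{w+1}=k$. For $0\le i\le w$ put
\[
N_i=\lceil\ell H_i\rceil,\qquad R_i=\lceil\ell^2k/H_{i+1}\rceil,\qquad
o_i=\frac{3i}\ell,\qquad J_i=\Big[\frac{2i}{2w+2},\frac{2i+1}{2w+2}\Big].
\]
Let $\tau=1/(\ell R_0)$ and
\begin{equation}\label{eq:delta}
\delta=(\tau/N_0)^r\asymp\ell^{-4r}k^{-\bar s_w}.
\end{equation}

On $J_i$, let $\psi_1$ increase linearly from $o_i$ to $o_i+2R_i\tau$. Join these linear functions by a smooth partition of unity at scale $1/(w+1)$. Let $\psi_2(y)=\tau y$ and $\psi_j=0$ for $j>2$. Fix a smooth $\phi$ supported in $(0,1)$ with $0\le\phi\le1$ and $\int\phi^2\ge1/2$. For signs $e=(e_{i,\nu})$ define
\[
g_e(u)=\delta\sum_{i=0}^w\ \sum_{0\le\nu<3R_iN_i}e_{i,\nu}\,
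\phi\Big(\frac{N_i(u-o_i)}\tau-\nu\Big),\qquad
f_e(x,y)=g_e(\psi_1(x)+\tau y).
\]
The bumps have disjoint supports because $3R_i\tau\le3/\ell$.

\begin{lemma}[Admissibility]\label{lem:adm}
Every $f_e$ belongs to $\K_{r,p}$.
\end{lemma}

\begin{proof}
We have $\|\psi_1\|_{C^r}\le C(w+1)^{r+1}/\ell\to0$ and $\tau\to0$. Since $E_i^\lambda=E_{i+1}$, the ratio $H_i^\lambda/H_{i+1}$ equals $1/E_0$ for every $i$. Hence $N_i^\lambda R_i\asymp N_0^\lambda R_0$, and
\[
\|g_e^{(r)}\|_{L^p}^p\le C\delta^p\sum_{i=0}^wR_i\tau\,(N_i/\tau)^\lambda
\le C(w+1)R_0\tau=C(w+1)/\ell\to0.
\]
The function $g_e$ is supported in $[0,1]$ and $r\ge2$, so $\|g_e\|_\infty$ and $\|g_e'\|_\infty$ also tend to zero.
\end{proof}

\paragraph{Rounded networks and their levels.}
Fix $x_3,\dots,x_d$ in a network with bounded measurable inner functions. Each node input becomes $a_q(x)+b_q(y)$ or $a_q(x)b_q(y)$. Round $a_q$ and $b_q$ toward zero to multiples of $k^{-r-1}$. Then round the B-spline coefficients of $g_q$ in the same way. The inputs stay in $\I$, and the network changes by $O(wk^{-r-1})$ in sup norm. Call the result $F$ a \emph{rounded network}. Each inner value and each polynomial piece now has $k^{O(1)}$ possibilities.

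For node $q$, partition the values of $y$ into \emph{classes}. For an additive node, the class is determined by $\lfloor kb_q(y)\rfloor$. For a multiplicative node, it is determined by the sign of $b_q(y)$ and by $\lfloor k\log|b_q(y)|\rfloor$, with $\{b_q=0\}$ a separate class. For every fixed $x$:
\begin{itemize}
\item[(P1)] The node input maps each class into at most $C$ pieces.
\item[(P2)] At most $\omega_{qj}$ classes contain a point mapped into piece $j$. Here $\omega_{qj}\in[1,\infty]$ depends only on $k$, $j$ and the node type. At most four of these numbers are infinite, and the others sum to at most $Ck\log k$.
\end{itemize}
Indeed, the input varies by $O(1/k)$ on a class, which gives (P1). For additive nodes take $\omega_{qj}=C$. For multiplicative nodes, consider a piece whose distance from zero lies in $[th,(t+1)h)$, with $t\ge1$ an integer. It fixes the sign of $b_q$ and confines $\log|b_q|$ to an interval of length $1/t$. So take $\omega_{qj}=k/t+2$ for such a piece, and $\omega_{qj}=\infty$ for the remaining pieces.

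Node $q$ has \emph{level} $i$ at $y$ if the class of $y$ has Lebesgue measure in $(1/H_{i+1},1/H_i]$. This is defined for almost every $y$. Let $i(y)$ be the largest $i\ge0$ such that at least $i$ nodes have level less than $i$ at $y$. Then $i(y)\le w$, so the sets
\[
G_i(F)=\{y:i(y)=i\},\qquad 0\le i\le w,
\]
partition $[0,1]$ up to a null set. At $y\in G_i(F)$, call a node \emph{slow} if its level is less than $i$, and \emph{fast} otherwise. Then:
\begin{itemize}
\item[(P3)] At $y\in G_i(F)$ there are at most $w-i$ fast nodes. Every nonempty set $S$ of fast nodes contains one of level at least $i+|S|$.
\end{itemize}
If the second claim failed, at least $i+|S|$ nodes would have level less than $i+|S|$, contradicting the maximality of $i$.

Write $u_e=f_e/\delta$, and let $v_F$ be $F/\delta$ clipped to $[-1,1]$.

\begin{lemma}[No correlation at the assigned scale]\label{lem:corr}
Let $e$ be uniformly random, and let $F_e$ be any rounded network depending on $e$. For $0\le i\le w$,
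\[
\E_e\,\frac1{|J_i|}\int_{J_i}\int_{G_i(F_e)}u_e\,v_{F_e}\,dy\,dx\ \le\ C\sqrt{\frac w{\log k}}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (rows).} Write $N=N_i$ and $R=R_i$. Fix $\xi\in[0,1)$. For $0\le\rho<R$, let $x_\rho$ be the point at relative position $(\rho+\xi)/R$ in $J_i$. Then
\[
u_e(x_\rho,y)=\sum_\nu e_{i,2N\rho+\nu}\,\phi_\nu(y),\qquad
\phi_\nu(y)=\phi(N(2\xi+y)-\nu).
\]
At most $N+1$ consecutive values of $\nu$ contribute, so different pairs $(\rho,\nu)$ carry independent signs. For a rounded network $F$ put
\[
\alpha_{\rho\nu}(F)=N\int_{G_i(F)}\phi_\nu(y)\,v_F(x_\rho,y)\,dy\ \in[-1,1].
\]
After averaging over $\xi$, it suffices to prove
\begin{equation}\label{eq:rad}
\E_e\sup_F\frac1{RN}\sum_{\rho,\nu}e_{i,2N\rho+\nu}\,\alpha_{\rho\nu}(F)\le C\sqrt{w/\log k}.
\end{equation}
We do so by approximating every vector $\alpha(F)$ by one with a short description.

\emph{Step 2 (revealing pieces at random).} Fix $F$, and put
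\[
\pi=\min\{1,\ell^2/E_i\},\qquad \pi_{qj}=\min\{1,\omega_{qj}\pi\},\qquad
t=\lceil\ell k/H_{i+1}\rceil.
\]
Reveal piece $j$ of node $q$ with probability $\pi_{qj}$, independently for all $(q,j)$. By (P2), the expected number of revealed pieces is at most $Cw(1+\pi k\log k)$. Independently, for each $\nu$, draw $t$ independent points from the sub-probability density $N\phi_\nu$ on $[0,1]$. The missing mass goes to a dummy point outside $G_i(F)$.

Fix $(\rho,\nu)$, and let $j_q(y)$ be the piece used by node $q$ at $(x_\rho,y)$. Set $V(y)=0$ outside $G_i(F)$. On $G_i(F)$ set
\[
V(y)=v_F(x_\rho,y)\prod_{q\text{ fast at }y}
\frac{\mathbf 1\{(q,j_q(y))\text{ is revealed}\}}{\pi_{q,j_q(y)}}.
\]
Let $\hat\alpha_{\rho\nu}$ be the average of $V$ over the $t$ points drawn for $\nu$. It is unbiased for $\alpha_{\rho\nu}(F)$.

\emph{Step 3 (variance).} By (P3) and the monotonicity of $(E_i)$,
\[
\E V^2\le\pi^{-(w-i)}\le E_{i+1}\cdots E_w=k/H_{i+1}\le t/\ell.
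\]
So the diagonal terms contribute at most $1/\ell$ to the variance of $\hat\alpha_{\rho\nu}$.

Now take two independent draws $y,y'$. When both lie in $G_i(F)$, let $S(y,y')$ be the set of nodes that are fast at both, use the same piece at both, and satisfy $\pi_{q,j_q(y)}<1$. Otherwise let $S(y,y')$ be empty. Averaging first over the revealed pieces gives
\begin{equation}\label{eq:cov}
|\operatorname{Cov}(V(y),V(y'))|\le
\sum_{S\ne\emptyset}\E\Big[\mathbf 1\{S(y,y')=S\}\prod_{q\in S}\pi_{q,j_q(y)}^{-1}\Big].
\end{equation}
This vanishes if $\pi=1$, so assume $\pi=\ell^2/E_i$.

Fix $y$ and a set $S$ of size $s$. If $S(y,y')=S$, then (P3), applied at $y'$, gives a node $q\in S$ whose class at $y'$ has measure at most $1/H_{i+s}$. Also $j_q(y')=j_q(y)$. For a given $q$, write $\omega=\omega_{q,j_q(y)}$. By (P2), and because the density of $y'$ is at most $N$, these two conditions have probability at most $N\omega/H_{i+s}$. On this event the product in \eqref{eq:cov} is at most $\omega^{-1}\pi^{-s}$. Summing over $q\in S$, the set $S$ contributes at most
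\[
\frac{sN}{H_{i+s}\pi^s}\le\frac{2s\ell}{(\pi E_i)^s}=2s\ell^{1-2s}.
\]
There are at most $w^s$ sets of size $s$. Therefore $\operatorname{Var}\hat\alpha_{\rho\nu}\le Cw/\ell$.

By Markov's inequality, some outcome reveals at most $Cw(1+\pi k\log k)$ pieces and satisfies
\begin{equation}\label{eq:close}
\sum_{\rho,\nu}|\hat\alpha_{\rho\nu}-\alpha_{\rho\nu}(F)|\le CRN\sqrt{w/\ell}.
\end{equation}
Fix that outcome. Clipping $\hat\alpha$ to $[-1,1]$ preserves \eqref{eq:close}.

\emph{Step 4 (counting descriptions).} Record the following data:
\begin{enumerate}
\item the node types and all values $a_q(x_\rho)$;
\item for each sampled $y$, whether it lies in $G_i(F)$ and, if so, the values $b_q(y)$ and the set of fast nodes;
\item the index and polynomial of each revealed piece;
\item for each $q$ and $\rho$, the indices and polynomials of the pieces reached at $x_\rho$ by classes of measure greater than $1/H_i$.
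\end{enumerate}
These data determine $\hat\alpha$. Items 1--3 determine the product in $V(y)$. When that product is nonzero, item 3 supplies the pieces of the fast nodes and item 4 supplies those of the slow nodes. So $F(x_\rho,y)$ is known exactly.

Each node has fewer than $H_i$ classes of measure greater than $1/H_i$. By (P1), the total number of entries is therefore at most
\[
Cw\,(R+Nt+\pi k\log k+RH_i)\le Cw\log k\cdot RN/\ell.
\]
Here we used $N\ge\ell H_i$, $t\le2R/\ell$ and $RN\ge\ell^3k/E_i\ge\ell\pi k$. Each entry has $k^{O(1)}$ possible values. As $F$ varies, the clipped vectors $\hat\alpha$ thus lie in one set $\mathcal A$, independent of $e$, with
\[
\log|\mathcal A|\le Cw(\log k)^2RN/\ell=CwRN/\log k.
\]
Its members have Euclidean norm at most $\sqrt{2RN}$. Their largest inner product with a random sign vector has expectation at most $2\sqrt{RN\log|\mathcal A|}$. Together with \eqref{eq:close}, this proves \eqref{eq:rad}.
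\end{proof}

\begin{lemma}[One node as a hash table]\label{lem:hash}
Let $\hat T(x)=\sum_j\hat\psi_j(x_j)$, where $\hat\psi_j\in S_{k,m}([0,1])$, $\|\hat\psi_j\|_\infty\le M'$ and $\|\hat\psi_j'\|_\infty\le C$. Let $Z\le k^{1/3}$ be a positive integer. Let $D$ be a spline of order $m$ on $\I$ with uniform mesh $h/Z$ and $\|D\|_\infty\le Ck^{-3/2}$. Then some additive node $F\in\F_{k,1}$ satisfies
\[
\|D(\hat T)-F\|\le C\sqrt{\log k}\;Z^{1/p}\|D\|_{L^p}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (heavy coefficients).} Write $D=\sum_\nu c_\nu B_\nu$ and $\mu_\nu=\int B_\nu(\hat T(x))\,dx$, so $\sum_\nu\mu_\nu=1$. Call $\nu$ heavy if $\mu_\nu>1/k$, and light otherwise. There are at most $k$ heavy indices. Put $\Sigma=\sum_{\text{heavy}}c_\nu^2$. H\"older's inequality and \eqref{eq:stable} give
\begin{equation}\label{eq:holder}
\frac\Sigma k+\sum_{\text{light}}\mu_\nu c_\nu^2
\le2k^{-2/p}\|c\|_{\ell^p}^2\le CZ^{2/p}\|D\|_{L^p}^2.
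\end{equation}

\emph{Step 2 (making the spline periodic).} Let $\kappa=M/|\I|$, and choose a prime $P$ uniformly from $[\kappa k/2,\kappa k]$. There are at least $ck/\log k$ such primes. A nonzero difference of indices is $O(k^{4/3})$, so at most one of them divides it. Two distinct indices are therefore congruent modulo $P$ with probability at most $C\log k/k$.

In each residue class containing a heavy index, select an index of largest $\mu_\nu$. Let $\tilde c_\nu$ be the selected coefficient in the class of $\nu$, or zero if there is none. This defines a periodic spline $\tilde D=\sum_{\nu\in\mathbb Z}\tilde c_\nu B_\nu$. By Jensen's inequality,
\[
\|(D-\tilde D)(\hat T)\|^2\le\sum_\nu\mu_\nu(c_\nu-\tilde c_\nu)^2
\le2\sum_{\text{light}}\mu_\nu c_\nu^2
+2\sum_{\nu\text{ heavy}}c_\nu^2\sum_{\nu'\equiv\nu,\ \nu'\ne\nu}\mu_{\nu'}.
\]
For a selected $\nu$, the last sum accounts for the indices that receive its coefficient. For an unselected heavy $\nu$, it is at least $\mu_\nu$. The last term has expectation at most $C\Sigma\log k/k$. Fix a prime for which this bound holds.

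Let $u_0$ be the left endpoint of $\I$, and put $G(v)=\tilde D(u_0+(v-u_0)/Z)$. This spline has knots in $u_0+h\mathbb Z$ and period $\Lambda=Ph$, with $c\le\Lambda\le M$. By \eqref{eq:stable}, $\|G\|_\infty\le Ck^{-3/2}$ and $\|G'\|_\infty\le Ck^{-1/2}$. Its restriction to $\I$ is thus an admissible outer function. Moreover,
\[
\tilde D(\hat T(x))=G\Big(\sum_j\chi_j(x_j)\Big),\qquad
\chi_j=Z\hat\psi_j+(1-Z)u_0/d.
\]

\emph{Step 3 (making the inner functions bounded).} We replace the $\chi_j$ one at a time. Choose $\xi$ uniformly in $[-\Lambda,0]$. Reduce every B-spline coefficient of $\chi_j$ modulo $\Lambda$ into $[\xi,\xi+\Lambda)$. The resulting spline $\tilde\chi_j$ is bounded by $M$.

Call a knot interval bad if its active coefficients are not all shifted by the same multiple of $\Lambda$. Outside the bad intervals, the value of the node is unchanged. Consecutive coefficients of $\chi_j$ differ by $O(Z/k)$, so each interval is bad with probability $O(Z/k)$. For at least half of the $\xi$, there are therefore at most $CZ$ bad intervals.

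On a bad interval every active coefficient is within $CZ/k$ of one point of $\xi+\Lambda\mathbb Z$. Let $t\in[0,1]$ be the relative position in that interval. Modulo $\Lambda$, each of $\chi_j$ and $\tilde\chi_j$ is then within $CZ/k$ of a function $\xi+\Lambda\beta(t)$. Here $\beta$ is the sum of a subset of the active B-splines, so it is one of $2^m$ fixed functions.

Put $G^*(v)=\sup_{|v'-v|\le CZ/k}|G(v')|$. Each coefficient affects $G^*$ on an interval of length $O(Z/k)$. Hence the mean of $(G^*)^2$ over a period is at most $CZ\Sigma/k$. Let $U(x_{-j})$ be the sum of the other inner functions. When there are at most $CZ$ bad intervals, the squared $L^2$ change in the node is at most
\[
\frac{CZ}k\sum_\beta\int\!\!\int_0^1G^*\big(\xi+\Lambda\beta(t)+U(x_{-j})\big)^2\,dt\,dx_{-j}.
\]
The mean of this expression over all $\xi$ is at most $CZ^2\Sigma/k^2\le C\Sigma/k$. So some $\xi$ gives a squared change of at most $C\Sigma/k$. After $d$ replacements the node lies in $\F_{k,1}$, and \eqref{eq:holder} completes the proof.
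\end{proof}

\begin{lemma}[The cost of extra knots]\label{lem:var}
Let Assumption~\ref{ass:noise} hold with $f_0=0$. Fix $w$ and $a\in(0,1/2)$. For large $n$ and $n^a\le k\le n^{1-a}$,
\[
\E\|\hat f_{k,w}\|^2\ge c\,k\log n/n.
\]
In this lemma the constants may also depend on $w$ and $a$.
\end{lemma}

\begin{proof}
The estimator maximizes $\Gamma(f)=\sum_i(2\varepsilon_if(X_i)-f(X_i)^2)$.

\emph{Step 1 (a node that fits the noise).} Let $J=\lceil n^{a/4}\rceil=o(k)$. Choose $\beta\in S_{k,m}(\I)$ supported in $[0,M/J]$ and equal to one on the middle third, with $0\le\beta\le1$ and $|\beta'|\le CJ$. Select every $m$-th knot interval of $[0,1]$, taking $\lfloor(k+1)/m\rfloor$ in all. These intervals have disjoint sets of active B-splines. So for any $z_l\in\{0,\dots,J-1\}$, some spline $\psi$ bounded by $M$ equals $-Mz_l/J$ on the $l$-th interval. Put
\[
f_z(x)=t\,\beta(\psi(x_1)+Mx_2),\qquad t^2=\gamma^2kJ\log n/n.
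\]
For fixed $\gamma>0$ we have $tJ\to0$, so $f_z\in\F_{k,w}$.

Each selected interval defines a strip of $[0,1]^d$. Cut it into $J$ equal boxes along $x_2$. With probability tending to one, every box and its middle third contain $\asymp n/(kJ)$ design points. Off this event use the zero function. On it, choose $z_l$ to maximize the contribution of strip $l$ to $\Gamma$.

Given the design, the $J$ noise sums in a strip are independent Gaussians. The expected contribution of the strip is therefore at least
\[
ct\sqrt{\frac{n\log J}{kJ}}-\frac{Ct^2n}{kJ}\ \ge\ (c\gamma-C\gamma^2)\log n.
\]
The choice of $z$ uses only observations in the strips. Their complement has measure at least $1/2$, and $\|f_z\|^2\le t^2/J$. So the other observations contribute at least $-2\gamma^2k\log n$ in expectation. For small $\gamma$ we obtain
\[
\E\sum_i\varepsilon_i\hat f_{k,w}(X_i)\ge\tfrac12\E\,\Gamma(\hat f_{k,w})\ge c_1k\log n.
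\]

\emph{Step 2 (the fit has large norm).} For $u>0$ and $|f|\le wM_g'$, we have $\E e^{u\varepsilon f(X)}\le\exp(C_u\|f\|^2)$. By \eqref{eq:entropy}, the sieve has a sup-norm $1/n$-net of log-cardinality at most $C_1k\log n$. Let $\tilde f$ be a net point nearest to $\hat f_{k,w}$. Summing exponential moments over the net and applying Jensen's inequality gives
\[
u\,\E\sum_i\varepsilon_i\tilde f(X_i)-C_un\,\E\|\tilde f\|^2\le C_1k\log n.
\]
Take $u=2C_1/c_1$. Replacing $\tilde f$ by $\hat f_{k,w}$ changes the left side by $O(1)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
For each $e$, take any network approximating $f_e$. Fix $x_3,\dots,x_d$ so that its error on the resulting square is at most its total error. Let $F_e$ be the corresponding rounded network.

Fix $y$. As $x$ crosses $J_i$, the function $u_e(x,y)^2$ runs through exactly $2R_iN_i$ periods, so its mean is $\int\phi^2\ge1/2$. Since $|u_e|\le1$, we also have
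\[
\delta^{-2}(f_e-F_e)^2\ge(u_e-v_{F_e})^2\ge u_e^2-2u_ev_{F_e}.
\]
Integrate over the disjoint sets $J_i\times G_i(F_e)$, and recall that $\sum_i|G_i(F_e)|=1$. Lemma~\ref{lem:corr} gives
\[
\E_e\|f_e-F_e\|^2\ge\frac{\delta^2}{2w+2}\Big(\frac12-C(w+1)\sqrt{\frac w{\log k}}\Big)
\ge\frac{\delta^2}{8(w+1)}.
\]
The rounding error $O(wk^{-r-1})$ is $o(\delta/\sqrt w)$. By Lemma~\ref{lem:adm}, $\mathcal E(k,w)\ge c\delta/\sqrt w$, and \eqref{eq:delta} gives the stated bound. Only boundedness and measurability of the network's inner functions were used.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $f=g(\sum_j\psi_j)\in\K_{r,p}$. Let $\hat\psi_j$ be the quasi-interpolant of $\psi_j$, and put $\hat T=\sum_j\hat\psi_j$. Since $r\ge2$, we have $\|\hat\psi_j'\|_\infty\le C$. Since $g$ is Lipschitz, $\|f-g(\hat T)\|\le Ck^{-r}$.

For this proof put $E_j=k^{\lambda^{j-w}}$. For $0\le i\le w$, let $Z_i$ be the largest power of two not exceeding $E_1\cdots E_i$; in particular $Z_0=1$. Then
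\[
Z_i^{1/p}Z_{i-1}^{-r}\asymp E_0^r\quad(1\le i\le w),\qquad
Z_w\asymp kZ_{w-1},\qquad Z_{w-1}\le k^{1/(\lambda-1)}\le k^{1/3}.
\]
Let $\Pi_i$ be the quasi-interpolant on $\I$ with mesh $h/Z_i$. These meshes are nested, so $D_i=\Pi_ig-\Pi_{i-1}g$ is a spline with mesh $h/Z_i$. Decompose
\[
g=\Pi_0g+\sum_{i=1}^{w-1}D_i+(g-\Pi_{w-1}g).
\]

The function $(\Pi_0g)(\hat T)$ is one admissible node. By \eqref{eq:qi}, $\|D_i\|_{L^p}\le C(kZ_{i-1})^{-r}$ and $\|D_i\|_\infty\le Ck^{-3/2}$. Lemma~\ref{lem:hash} therefore approximates each $D_i(\hat T)$ by one node, with error at most $C\sqrt{\log k}\,(E_0/k)^r$. Finally,
\[
\|g-\Pi_{w-1}g\|_\infty\le C(kZ_{w-1})^{1/p-r}\asymp k^{-r}Z_w^{1/p}Z_{w-1}^{-r}\asymp(E_0/k)^r.
\]
Since $(E_0/k)^r=k^{-\underline s_w}$, adding the errors proves the theorem.
\end{proof}

\subsection{Proof of Corollary \ref{cor:width}}

\begin{proof}
For $w=\lceil\log\log k/\log\lambda\rceil$ we have $k^{-\underline s_w}\le e^rk^{-r}$. Theorem~\ref{thm:upper} shows that this width suffices. It is at most $\log\log k$ for large $k$, so Theorem~\ref{thm:lower} applies to every smaller width. If such a width $w$ suffices, then $k^{r-\bar s_w}\le(\log k)^{13r+1}$. As $r-\bar s_w\ge r\lambda^{-w-1}$, this forces $\lambda^{w+1}\ge\log k/(14\log\log k)$.
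\end{proof}

\subsection{Proof of Corollary \ref{cor:risk}}

\begin{proof}
(a) Put $k_*=n^{1/(2\bar s_w+1)}$. If $k\le k_*$, choose $k'\asymp k_*$ such that $k+1$ divides $k'+1$. Then $\F_{k,w}\subset\F_{k',w}$, so the worst-case risk is at least $\mathcal E(k',w)^2$. Apply Theorem~\ref{thm:lower}. If $k>k_*$, apply Lemma~\ref{lem:var}, decreasing $a$ if necessary. The risk at $f_0=0$ is then at least $ck_*\log n/n$.

(b) We use Lemma~4 of \citet{SH}. Under Gaussian noise, suppose that the target and a class $\F$ are bounded by $A\ge1$. Then least squares over $\F$ has risk at most
\[
4\inf_{f\in\F}\|f-f_0\|^2+\frac{CA^2}n\big(1+\log N(1/n,\F,\|\cdot\|_\infty)\big).
\]
Here $A=O(w)$. Theorem~\ref{thm:upper} and \eqref{eq:entropy} bound the risk by $Cw^3\log n\,(k^{-2\underline s_w}+k/n)$, which gives the first claim. For the stated choice of $w$ we have $r-\underline s_w\le r/\log n$, which gives the second.
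\end{proof}

\end{document}
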